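# Harmonic Sums, Acceleration and the Limits of Gradient-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Levy (2017) showed that a convex function can be minimized over a set of diameter $D$ with error $O(D/\sqrt{S_T})$, where $S_T=\sum_{t\le T}\|g_t\|^{-2}$ is the harmonic sum of all queried gradients. The same method has rate $O(1/T)$ on smooth objectives whose global minimizer is feasible. We determine how far this result can be improved. For $\beta$-smooth objectives in high dimension, the best possible error bound that is symmetric and monotone in the gradient norms is
$$\Theta\big(\min\{D/\sqrt{S_T},\ \beta D^2/T^2\}\big).$$
The lower bound holds at every profile of gradient norms and against randomized methods. The upper bound is attained, without logarithmic loss, by one method that uses values and gradients and knows neither $\beta$ nor $T$. Both bounds extend to Hölder smoothness. For $H$-strongly convex objectives we obtain the optimal bound $O(1/(HS_T))$ together with the accelerated linear rate.

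## 1 Introduction

Most adaptive guarantees in convex optimization depend on the sum of the squared gradient norms, so the largest gradients dominate them. The AdaNGD$_2$ method of Levy (2017) has a guarantee of a different kind:
$$f(\bar x_T)-f^*\le \frac{\sqrt2\,D}{\sqrt{S_T}},\qquad S_T:=\sum_{t=1}^T\frac1{\|g_t\|^2}. \tag{1}$$
Every small gradient improves this bound, and no large gradient spoils it. The sum $S_T$ also measures work. Estimating a gradient $g$ to constant relative accuracy takes a number of noisy samples proportional to $1/\|g\|^2$, which is the basis of Levy's Lazy SGD.

AdaNGD$_2$ is also universal, meaning that it speeds up on smooth objectives without knowing their smoothness. Its smooth rate is only $O(1/T)$, however, and this rate requires a feasible global minimizer. Levy asked whether these two limitations can be removed. Later methods removed them, but their guarantees do not include (1).

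There is a real tension between (1) and acceleration. Consider Nesterov's method with step size $1/\beta$ on a linear function of slope $2\epsilon/D$, over a segment of length $D$. From the worse endpoint it makes on the order of $\sqrt{\beta D^2/\epsilon}$ queries before reaching accuracy $\epsilon$. A method satisfying (1) may see only a constant number of gradients this small before reaching that accuracy. Running the two methods side by side does not help, since $S_T$ then includes the gradients of both.

Our contributions:

**Convex setting:** We prove a lower bound at every profile of gradient norms (Thm. 2.1), and construct a method that matches it at all profiles at once (Thm. 2.2). The method satisfies (1) up to a constant, with every oracle call counted. It also has the optimal rate on every Hölder class, wherever the minimizer lies.

**Strongly convex setting:** We remove the logarithm from Levy's harmonic bound and improve the linear rate from $\exp(-\Omega(T/\kappa))$ to $\exp(-\Omega(T/\sqrt\kappa))$, where $\kappa$ is the condition number (Thm. 3.1). The new harmonic bound is optimal (Thm. 3.2).

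**Priced queries:** Suppose that the price of a query is any nonincreasing function of its gradient norm. Our method is minimax optimal for all such prices simultaneously, up to constants in price and accuracy (Cor. 4.1).

The main new device is a rule that stops each move while the last linearization still lies above a fixed floor. As a result, every small gradient supplies a distant separating half-space, and the motion toward that half-space pays for the query. The rule uses function values, which AdaNGD does not need. Our lower bounds allow function values too.

Sections 2 and 3 treat the convex and strongly convex settings. Section 4 treats priced queries, Section 5 gives an extension, and Section 6 lists open questions. Full proofs are in the appendices.

### 1.1 Related Work

Nesterov (2015) and Lan (2015) gave universal methods with optimal Hölder rates. Levy, Yurtsever and Cevher (2018), Kavis et al. (2019), Cutkosky (2019), and Ene, Nguyen and Vladu (2021) obtained acceleration with AdaGrad-type step sizes. Their data-dependent bounds use sums of squared gradients or gradient differences. Zhao et al. (2025) and Kuruzov et al. (2026) study universal acceleration under strong convexity and related curvature conditions. Thus universal acceleration alone is known.

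In the other direction, Orabona (2023) extended Levy's normalization argument to Hölder smoothness, without acceleration. Nesterov et al. (2021) accelerate with weights chosen from the gradient observed after an exact line search, but do not count the queries inside that search. To our knowledge, no earlier accelerated method has been shown to satisfy (1) over all of its queries.

Our method builds on Polyak's (1969) step and the level methods of Lemaréchal, Nemirovskii and Nesterov (1995). Its outer loop and initialization follow Lan (2015). Contracting the objective around the current point is also a known idea; see Doikov and Nesterov (2020). The weight $1/\|g\|^2$ is Levy's.

Our lower bound inserts unequal slopes into the function of Nemirovski and Yudin (1983). It uses local smoothing as in Guzmán and Nemirovski (2015), and random rotations as in Woodworth and Srebro (2016).

### 1.2 Preliminaries

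**Notation:** The norm is Euclidean, and $\Pi_Z$ is the projection onto $Z$. Unless stated otherwise, $\mathcal K\subset\mathbb R^d$ is compact and convex with diameter at most $D$. The objective $f$ is convex and $f^*=\min_{\mathcal K}f$.

A query at $x\in\mathcal K$ returns $f(x)$ and a subgradient $g(x)$, and so reveals
$$\ell_x(v):=f(x)+\langle g(x),v-x\rangle\le f(v).$$
We write $g_t$ for the $t$-th subgradient and $\bar x_T\in\mathcal K$ for the output after $T$ queries. If some $g_t=0$, then $S_T=\infty$.

For $\nu\in[0,1]$, we call $f$ **$(L,\nu)$-smooth** if
$$f(v)\le \ell_x(v)+\tfrac{L}{1+\nu}\|v-x\|^{1+\nu}\qquad\forall x,v\in\mathcal K .$$
We call it **$\beta$-smooth** if it is $(\beta,1)$-smooth. It is **$H$-strongly convex** if $f(v)\ge\ell_x(v)+\frac H2\|v-x\|^2$ for all $x,v\in\mathcal K$. Throughout,
$$p:=\frac{2}{1+3\nu}\in[\tfrac12,2],\qquad M:=LD^{1+\nu}.$$

## 2 The Optimal Gradient-Dependent Bound

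We first show what no method can guarantee, and then give a method that reaches this limit.

### 2.1 The lower bound

One construction serves both the convex and the strongly convex settings (see proof in Appendix A.1).

**Lemma 2.1.** *Let $n=T+1$, $0<s_1\le\dots\le s_n$, $R,\mu>0$ and $H\ge0$. Put $\sigma=R(\sum_j s_j^{-2})^{-1/2}$. Let $\mathcal K$ be the ball of radius $R$ about the origin, in sufficiently high dimension. For every randomized method there is a convex $\psi$ such that:*

- *$\|\nabla\psi\|\le s_n$, the gradient of $\psi$ is $1/\mu$-Lipschitz, and $\psi$ has a global minimizer in $\mathcal K$.*
- *On $f=\psi+\frac H2\|\cdot\|^2$, with probability at least $0.9$,*
$$\|g_t\|\le s_t+HR\quad\forall t\le T,\qquad f(\bar x_T)-f^*\ge\sigma-\tfrac12HR^2-4n\mu s_n^2 .$$

Taking $H=0$ gives the following theorem (see proof in Appendix A.2).

**Theorem 2.1.** *Fix $D,L>0$, $\nu\in[0,1]$ and $0<\gamma_1\le\dots\le\gamma_T$. Let $\mathcal K$ be a ball of diameter $D$ in sufficiently high dimension. For every randomized method there is an $(L,\nu)$-smooth convex $f$, with a global minimizer in $\mathcal K$, such that with probability at least $0.9$ we have $\|g_t\|\le\gamma_t$ for all $t\le T$ and*
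$$f(\bar x_T)-f^*\ \ge\ \min\left\{\frac{D}{4\sqrt{\sum_t\gamma_t^{-2}}},\ \frac{LD^{1+\nu}}{640\,T^{(1+3\nu)/2}}\right\}.$$

*Proof sketch.* The objective is a smoothed maximum of affine pieces in random orthogonal directions. Query $t$ sees only the first $t$ pieces, whose slopes are at most $\gamma_t$. All slopes are also capped at a common value, which limits the error caused by smoothing. ∎

Suppose that a method guarantees error at most $\Phi(\|g_1\|,\dots,\|g_T\|)$ on this class, where $\Phi$ is symmetric and nondecreasing in each argument, as in (1). Then $\Phi(\gamma_1,\dots,\gamma_T)$ is at least the minimum above, at every positive argument. This holds even if the method and $\Phi$ depend on $L$, $\nu$ and $T$.

### 2.2 An accelerated method with a harmonic guarantee

The core of our method is Algorithm 1. It takes a previously queried point $y$ with $f(y)-f^*\le\Delta$, where $\Delta>0$, and reduces this bound by a constant factor.

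---
**Algorithm 1: GapReduce$(\mathcal K,D,y,\Delta)$**

**Set:** $\epsilon=\Delta/5$, $\lambda=f(y)-4\epsilon$, $w=1$, $Q=0$, and any $u\in\mathcal K$.

**Repeat:**

1. Query $x=(y+wu)/(1+w)$. Let $g=g(x)$ and
$$h=f(x)-\lambda+\frac{f(x)-f(y)}{w},\qquad Z=\{v\in\mathcal K:\ \ell_x(v)\le\lambda,\ \ell_y(v)\le\lambda\}.$$
2. If $f(x)\le\lambda+3\epsilon$, **return** $x$. If $Z=\emptyset$, **return** $y$.
3. If $h\le2\epsilon$, make an *advance*:
$$y\leftarrow x,\qquad w\leftarrow\max\Big\{2w,\ \frac{\epsilon^2}{D^2\|g\|^2}\Big\}.$$
4. Otherwise, make a *null step*:
   - Let $z=\Pi_Z(u)$ and $\theta=(h-\epsilon)/\langle g,u-z\rangle$.
   - If the previous iteration was also a null step, set $\theta\leftarrow\theta/2$ and then $w\leftarrow w/(1+\theta)$.
   - Set $Q\leftarrow Q+\theta\|u-z\|^2$ and then $u\leftarrow u+\theta(z-u)$.
   - If $Q>D^2$, **return** $y$.
---

Each iteration makes one query and at most one projection onto the intersection of $\mathcal K$ with two half-spaces. The next lemma gives the guarantees (see proof in Appendix A.3).

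**Lemma 2.2.** *Algorithm 1 has the following properties.*

*(a) The point it returns has error at most $4\Delta/5$.*

*(b) Its queries, except the one at which it returns, satisfy $\sum\|g\|^{-2}\le125D^2/\Delta^2$.*

*(c) If $f$ is $(L,\nu)$-smooth, it returns within $51(5M/\Delta)^p+4$ queries.*

*Proof sketch.* Give each query the cost $c=\epsilon^2/(D^2\|g\|^2)$. A null step pays for its cost by increasing $Q$. An advance is only known to lower $f(y)$ by about $w\epsilon$, which is too little when $c\gg w$. We therefore raise the next weight to at least $c$. If that weight survives until the next advance, the resulting decrease pays.

Acceleration requires that the weight may also shrink. Here we use the fact that $\theta$ is chosen to keep $h\ge\epsilon$. After an advance, this puts $u$ at distance at least $D\sqrt c$ from the half-space $\{\ell_y\le\lambda\}$. The weight shrinks only while $u$ is pulled toward this half-space, and the resulting increase in $Q$ pays instead. The same accounting bounds $\sum\theta w$ and $\sum\theta\|u-z\|^2$, and Hölder's inequality then gives (c). ∎

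---
**Algorithm 2: Accelerated Harmonic Level method (AHL)**

**Input:** $\mathcal K$, $D$, and $x_1\in\mathcal K$.

Query $x_1$, and then $x_2\in\arg\min_{\mathcal K}\ell_{x_1}$. Let $(y,\Delta)$ be the pair with the smallest second entry among
$$(x_1,D\|g_1\|),\qquad (x_2,D\|g_2\|),\qquad \big(x_2,f(x_2)-\ell_{x_1}(x_2)\big).$$

**While** $\Delta>0$:

1. Set $y\leftarrow\text{GapReduce}(\mathcal K,D,y,\Delta)$ and $\Delta\leftarrow4\Delta/5$.
2. Let $x$ be the last query. If $D\|g(x)\|<\Delta$, set $(y,\Delta)\leftarrow(x,D\|g(x)\|)$.

**Output** at any time: the current $y$ of this outer loop.

---

If the loop ends, the output is an exact minimizer. Summing Lemma 2.2 over the calls gives our main upper bound (see proof in Appendix A.4).

**Theorem 2.2.** *For every convex $f$ and every $T\ge2$, AHL satisfies*
$$f(\bar x_T)-f^*\le\frac{19D}{\sqrt{\sum_{t=1}^T\|g_t\|^{-2}}}.$$
*Moreover, for every $(L,\nu)$ such that $f$ is $(L,\nu)$-smooth,*
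$$f(\bar x_T)-f^*\le5LD^{1+\nu}\Big(\frac{512}{T}\Big)^{(1+3\nu)/2}.$$

This matches Theorem 2.1 up to absolute constants, which we have not optimized.

**Comparison with AdaNGD$_k$:** For general $k$, Levy's Lemma 2.1 gives the bound
$$\sqrt2D\,\Big(\sum_t\|g_t\|^{2-2k}\Big)^{1/2}\Big/\sum_t\|g_t\|^{-k}.$$
By Cauchy–Schwarz this is at least $\sqrt2D/\sqrt{S_T}$. So AHL satisfies all of these bounds, for its own gradients, up to a constant.

In contrast, no choice of $k$ makes AdaNGD$_k$ universal under active constraints. Take the linear function $f(a,b)=a+b/(4\sqrt T)$ on $[0,1]^2$, with $D=\sqrt2$ and starting point $(0,1)$. Step $t$ lowers $b$ by at most $1/(4\sqrt{tT})$. Hence every iterate has $b\ge1/2$, and the error is at least $1/(8\sqrt T)$.

## 3 Strongly Convex Functions

Here $\mathcal K$ is closed and convex, and $f$ is $H$-strongly convex. As in Levy (2017), $H$ is known. With gradient norms at most $G$, Levy's SC-AdaNGD$_2$ has error at most $(1+\log(G^2S_T))/(2HS_T)$.

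We define **SC-AHL** by three changes to Algorithm 2:

1. Start from $(y,\Delta)=(x_1,\|g_1\|^2/(2H))$, after a single query.
2. Run each call to GapReduce on $\{v\in\mathcal K:\|v-y\|^2\le2\Delta/H\}$, with $D=\sqrt{8\Delta/H}$.
3. In step 2, replace $D\|g(x)\|$ by $\|g(x)\|^2/(2H)$.

The next two theorems are proved in Appendix B.

**Theorem 3.1.** *For every $T\ge1$, SC-AHL satisfies*
$$f(\bar x_T)-f^*\le\frac{5003}{H\sum_{t=1}^T\|g_t\|^{-2}}.$$
*Moreover, if $f$ is $\beta$-smooth and $\kappa=\beta/H\ge1$, then*
$$f(\bar x_T)-f^*\le\frac{\|g_1\|^2}{H}\exp\Big(-\frac{T}{1500\sqrt\kappa}\Big).$$

The dependence on $\sqrt\kappa$ is the classical optimal one (Nemirovski and Yudin, 1983). The harmonic bound is optimal at every profile.

**Theorem 3.2.** *Fix $H>0$ and $0<\gamma_1\le\dots\le\gamma_T$. There is a ball $\mathcal K$ with the following property. For every randomized method there is an $H$-strongly convex $f$ such that, with probability at least $0.9$,*
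$$\|g_t\|\le\gamma_t\quad\forall t\le T,\qquad f(\bar x_T)-f^*\ge\frac1{20H\sum_t\gamma_t^{-2}}.$$

## 4 Priced Queries and Minibatch Sizes

Different methods see different gradients, which makes data-dependent bounds hard to compare. Pricing the queries gives a common benchmark.

Let a query cost $\pi(\|g\|)$, where $\pi:(0,\infty)\to[0,\infty)$ is nonincreasing. For $0<\epsilon\le M$, define
$$N=(M/\epsilon)^p,\qquad P=\sup_{\gamma\ge\epsilon/D}\ \pi(\gamma)\min\{N,\ \gamma^2D^2/\epsilon^2\}.$$

**Corollary 4.1.** *On $(L,\nu)$-smooth convex functions:*

*(a) If the error of AHL after $T\ge2$ queries exceeds $19\epsilon$, then these queries cost at most $513P$.*

*(b) On a high-dimensional ball of diameter $D$, every randomized method has an objective and a time $T$ at which, with probability at least $0.9$, it has paid at least $P/3$ and has error at least $\epsilon/640$.*

*Proof.* (a) Theorem 2.2 gives $S_T<D^2/\epsilon^2$ and $T\le512N$. In particular, every $\|g_t\|>\epsilon/D$. Hence
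$$\sum_t\pi(\|g_t\|)\le P\sum_t\Big(\frac1N+\frac{\epsilon^2}{D^2\|g_t\|^2}\Big)\le513P.$$
(b) Choose $\gamma$ attaining at least $2P/3$ in the supremum. Apply Theorem 2.1 with all $\gamma_t=\gamma$ and $T=\lfloor\min\{N,\gamma^2D^2/\epsilon^2\}\rfloor\ge1$. Rounding down loses at most a factor of two. ∎

AHL does not need to know $\pi$. For example, $\pi(\gamma)=C+G^2/\gamma^2$ charges a fixed cost per round plus the idealized minibatch size of Lazy SGD. On $\beta$-smooth functions this gives
$$P=\Theta\big(C\sqrt{\beta D^2/\epsilon}+G^2D^2/\epsilon^2\big).$$
Thus the optimal number of rounds and the optimal total minibatch charge can be attained together. The corollary assumes exact answers, and makes no claim about noisy ones.

## 5 Extensions

**The simplex:** Levy notes that (1) has an analogue for multiplicative weights. Theorem 2.2 has one too. Let $\mathcal K$ be the simplex, measure points in $\ell_1$ and gradients in $\ell_\infty$, and put $D^2=\max\{4,2\log d\}$. In GapReduce, start from the uniform $u$ and take $z=\arg\min_{v\in Z}\mathrm{KL}(v\|u)$. Since $\theta<1$, the point $u$ keeps full support.

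For $v\in Z$ and $u'=u+\theta(z-u)$, convexity of KL, its Pythagorean inequality and Pinsker's inequality give
$$2\,\mathrm{KL}(v\|u')\le2\,\mathrm{KL}(v\|u)-\theta\|u-z\|_1^2 .$$
This replaces inequality (5) in Appendix A.3, the only step that uses Euclidean structure. So Theorem 2.2 holds unchanged in these norms.

## 6 Discussion

We have identified the optimal symmetric monotone error bound in terms of the queried gradient norms. It shows that the harmonic guarantee can be combined with universality, acceleration and active constraints at only a constant cost.

Several questions remain open. We do not know whether the same bound can be attained with gradients alone. A version that tolerates relative noise would give an accelerated Lazy SGD. It would also be useful to remove the knowledge of $H$ from Theorem 3.1.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Put $r=\mu s_n$ and $\eta=4\mu s_n^2$. Draw a uniformly random orthonormal frame $v_1,\dots,v_n$, and define
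$$F_t(x)=\max\Big\{-\sigma-\eta,\ \max_{j\le t}\big(s_j\langle v_j,x\rangle-j\eta\big)\Big\},\qquad \psi_t(x)=\min_{q\in\mathbb R^d}\Big\{F_t(q)+\frac{\|q-x\|^2}{2\mu}\Big\}.$$
The function $F_t$ is convex and $s_t$-Lipschitz. We use the following standard properties of its Moreau envelope $\psi_t$:

- It is convex and has a $1/\mu$-Lipschitz gradient.
- If $q$ is the minimizer above, then $\nabla\psi_t(x)=(x-q)/\mu$, and this has norm at most $s_t$. In particular, $\|q-x\|\le r$.
- $F_t-\mu s_t^2/2\le\psi_t\le F_t$, and the two functions have the same minimum value.

Take $\psi=\psi_n$. The point $x^*=-\sigma\sum_jv_j/s_j$ has norm $R$, and $F_n(x^*)=-\sigma-\eta$. So it minimizes both $F_n$ and $\psi$.

**Locality.** Suppose that $|\langle v_j,x\rangle|\le r$ for all $j\ge t$. For $q$ within distance $r$ of $x$ and $j\ge t$, we then have $|s_j\langle v_j,q\rangle|\le\eta/2$. So piece $t$ dominates all later pieces on this ball, and $F_t=F_n$ there. The minimizers defining $\psi_t(x)$ and $\psi_n(x)$ both lie in the ball. Hence $\psi_t$ and $\psi$ have the same value and gradient at $x$.

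**The run.** Consider an auxiliary run in which query $t$ is answered according to $\psi_t+\frac H2\|\cdot\|^2$. Let $x_1,\dots,x_T$ be its queries and $x_n$ its output. Then $x_t$ depends only on the method's seed and on $v_1,\dots,v_{t-1}$. Given these, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Thus $\mathbb E\langle v_j,x_t\rangle^2\le R^2/(d-n)$.

By Markov's inequality and a union bound, with probability at least $1-n^2R^2/((d-n)r^2)$,
$$|\langle v_j,x_t\rangle|\le r\qquad\text{for all }1\le t\le j\le n .$$
This probability is at least $0.9$ for large $d$. On this event, locality and induction on $t$ show that the true run equals the auxiliary run. Therefore $\|g_t\|\le s_t+HR$ for all $t\le T$, and
$$f(x_n)\ge-rs_n-n\eta-\mu s_n^2/2\ge-(n+1)\eta .$$
Since $f(x^*)=-\sigma-\eta+HR^2/2$, the error bound follows. By averaging, some fixed frame gives probability at least $0.9$ over the seed alone. ∎

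### A.2 Proof of Theorem 2.1

Let $R=D/2$, $n=T+1$, $S=\sum_t\gamma_t^{-2}$, and
$$\epsilon=\min\Big\{\frac R{\sqrt S},\ \frac{LR^{1+\nu}}{20\,n^{(1+3\nu)/2}}\Big\}.$$
Apply Lemma 2.1 with
$$H=0,\qquad s_n=\frac{\epsilon\sqrt n}{R},\qquad s_t=\min\{\gamma_t,s_n\}\ \ (t\le T),\qquad\mu=\frac{R^2}{20n^2\epsilon}.$$
The gradient of $f$ satisfies
$$\|\nabla f(x)-\nabla f(v)\|\le\min\{2s_n,\|x-v\|/\mu\}\le(2s_n)^{1-\nu}\mu^{-\nu}\|x-v\|^\nu .$$
The coefficient is at most $20\epsilon\, n^{(1+3\nu)/2}R^{-1-\nu}\le L$, so $f$ is $(L,\nu)$-smooth.

Next, $\sum_js_j^{-2}\le S+n/s_n^2\le2R^2/\epsilon^2$, so $\sigma\ge\epsilon/\sqrt2$. Also $4n\mu s_n^2=\epsilon/5$. The error is therefore at least $\epsilon/2$. Substituting $R=D/2$ and $n\le2T$ gives the stated constants. ∎

### A.3 Proof of Lemma 2.2

Call an iteration *ordinary* if the procedure does not return during it. Unless stated otherwise, sums and counts refer to an arbitrary finite initial sequence of ordinary iterations. A *block* is a maximal sequence of consecutive null steps. All steps of a block after the first are called *repeated*. Unprimed $y,u,w$ are the values used to form the current query, and primes denote values at the next iteration. The symbol $\theta$ denotes the final value used in a null step.

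**Step 1: Every ordinary iteration has $h\ge\epsilon$.**

For fixed $y$, regard $h$ as a function of $(w,u)$. With $\rho=w/(1+w)$,
$$h(w,u)=f(y)-\lambda+\frac{f(y+\rho(u-y))-f(y)}{\rho}.$$
By convexity, $h(w,u)$ is nondecreasing in $w$ and is at least $\ell_y(u)-\lambda$.

Let $x$ be the current query and put $\Gamma=f(y)-\ell_x(y)\ge0$. For any $\tilde w>0$ and $\tilde u\in\mathcal K$, let $\tilde x=(y+\tilde w\tilde u)/(1+\tilde w)$. Since $\ell_x$ is affine,
$$h(\tilde w,\tilde u)=\ell_x(\tilde u)-\lambda-\frac{\Gamma}{\tilde w}+\frac{1+\tilde w}{\tilde w}\big(f(\tilde x)-\ell_x(\tilde x)\big). \tag{2}$$
The last term is nonnegative, and it vanishes at $(w,u)$. Thus $\ell_x(u)-\lambda=h+\Gamma/w$. In a null step $\ell_x(z)\le\lambda$, so
$$m:=\langle g,u-z\rangle\ge h+\Gamma/w . \tag{3}$$
It follows that $0<\theta<1$, and that $\theta<1/2$ in a repeated step.

If the first iteration has $h\le2\epsilon$, then $w=1$ gives $2(f(x)-\lambda)=4\epsilon+h\le6\epsilon$, and the procedure returns. So the claim holds for the first iteration. For the induction there are three cases.

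- After an advance, $y'=x$ and $u'=u$. Hence $h'\ge\ell_x(u)-\lambda\ge h\ge\epsilon$.
- After the first step of a block, $w'=w$. Then (2) gives $h'\ge h-\theta m=\epsilon$.
- After a repeated step, $1/w'=(1+\theta)/w$. Then (2) and (3) give $h'\ge h-\theta m-\theta\Gamma/w\ge h-2\theta m=\epsilon$.

The first case also shows that
$$\ell_{y'}(u')-\lambda\ge\epsilon\qquad\text{after every advance.} \tag{4}$$

**Step 2: Two budgets, and part (a).**

In a null step, every $v\in Z$ satisfies $\|z-v\|^2\le\|u-v\|^2-\|u-z\|^2$. By convexity of the squared norm,
$$\|u'-v\|^2\le\|u-v\|^2-\theta\|u-z\|^2 . \tag{5}$$
This includes a null step at which the procedure returns. If $f^*\le\lambda$, a minimizer lies in every $Z$. Then $Z$ is never empty, and (5) shows that $Q$ never exceeds $D^2$. So the procedure returns $y$ only if $f^*>\lambda$.

The definition of $h$ gives
$$(1+w)\big(f(x)-\lambda-2\epsilon\big)=\big(f(y)-\lambda-2\epsilon\big)+w(h-2\epsilon).$$
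Each advance therefore divides $f(y)-\lambda-2\epsilon$ by at least $1+w$. This quantity starts at $2\epsilon$ and, by the test in step 2 of the algorithm, stays above $\epsilon$. Hence $\prod_{\rm adv}(1+w)<2$, and $f(y)\le\lambda+4\epsilon$ throughout.

If the procedure returns $y$, its error is thus at most $4\epsilon$. If it returns $x$, then $f(x)\le\lambda+3\epsilon$, while the assumption on the input gives $f^*\ge\lambda-\epsilon$. This proves (a).

For a null step, put $r=\|u-z\|/D$ and $b=\theta r^2$. The product bound and the test on $Q$ give
$$\sum_{\rm adv}w<1,\qquad\sum_{\rm null}b\le1 . \tag{6}$$

**Step 3: Part (b).**

Let $c=\epsilon^2/(D^2\|g\|^2)$. An ordinary iteration has $f(x)>\lambda+3\epsilon$ and $Z\ne\emptyset$. Hence $D\|g\|>3\epsilon$, and in particular $c\le1$.

In a null step, $\theta m>\epsilon/2$ and $m>2\epsilon$. Since $m\le\|g\|Dr$,
$$b\ge\frac{\theta m^2}{D^2\|g\|^2}\ge c .$$
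So $\sum_{\rm null}c\le1$.

Now fix an advance of cost $c$ that is followed by another advance. Between the two, $y$ is fixed. Define
$$\delta=\frac{\max\{\ell_y(u)-\lambda,0\}}{D\|g(y)\|},\qquad\varphi=\min\{w,\delta^2\}.$$
By (4) and the update of $w$, we have $\varphi\ge c$ just after the first advance.

In each intervening null step, $\delta\le r$ because $\ell_y(z)\le\lambda$. Also $\delta'\ge\max\{\delta-\theta r,0\}$. Therefore
$$\delta'^2\ge\delta^2-2\theta r\delta\ge\varphi-2b,\qquad w'\ge(1-\theta)\varphi\ge\varphi-\theta\delta^2\ge\varphi-b .$$
So $\varphi'\ge\varphi-2b$. If $w^+$ is the weight used at the second advance, then
$$c\le w^++2\sum_{\text{intervening steps}}b .$$
Sum this over the advances, and use $c\le1$ for the last one. By (6),
$$\sum_{\rm adv}c\le1+2+1=4 . \tag{7}$$
The total cost is at most $5$. Since $\epsilon=\Delta/5$, this proves (b).

**Step 4: Part (c).**

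For a null step, put $a=\theta w$. Consider a block that starts with weight $w^{\rm in}$. Its first step has $a\le w^{\rm in}$. Each repeated step has $a=(1+\theta)(w-w')\le\frac32(w-w')$. So the block contributes at most $\frac52w^{\rm in}$ to $\sum a$.

A block starts either at the first iteration or just after an advance. By (6) and (7),
$$\sum_{\rm null}a\le\frac52\Big(1+\sum_{\rm adv}(2w+c)\Big)\le17.5 . \tag{8}$$

In a null step $w'\le w$, so $h'\le h(w,u')$. Apply (2) at $(w,u')$, where $\tilde x-x=\rho\theta(z-u)$. Smoothness and $\rho\le w$ give
$$h'\le h-\theta m+E,\qquad E:=Mw^\nu(\theta r)^{1+\nu}. \tag{9}$$
Since $\theta\le1$,
$$E=Ma^\nu b^{(1+\nu)/2}\theta^{(1-\nu)/2}\le Ma^\nu b^{(1+\nu)/2}.$$
Put $\alpha=\nu p\in[0,\frac12]$, and note that $p(1+\nu)/2=1-\alpha$. Hölder's inequality, (6) and (8) give
$$\sum_{\rm null}E^p\le M^p\Big(\sum a\Big)^\alpha\Big(\sum b\Big)^{1-\alpha}\le\sqrt{17.5}\,M^p . \tag{10}$$

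Index the iterations by $t$, and let $e_t=h_t-\epsilon$. Set $E_t=0$ at every index that is not one of our null steps. By (9), $e_{t+1}\le E_t$ after the first step of a block, and $e_{t+1}\le e_t/2+E_t$ after a repeated step. Hence every repeated step $t$ satisfies
$$\epsilon<e_t\le\sum_{j\ge0}2^{-j}E_{t-1-j}.$$
Raise this to the power $p$ and sum over the repeated steps. For $p\le1$, use subadditivity and $\sum_j2^{-jp}<4$. For $p\ge1$, use Minkowski's inequality and $2^p\le4$. In both cases the number $n_{\rm rep}$ of repeated steps satisfies $n_{\rm rep}\epsilon^p\le4\sum E^p$. By (10),
$$n_{\rm rep}\le17(M/\epsilon)^p .$$

It remains to count the other iterations. The weight starts at $1$ and never exceeds $2$, by (6) and $c\le1$. An advance at least doubles it, a repeated step divides it by less than $2$, and the first step of a block leaves it unchanged. So there are at most $n_{\rm rep}+1$ advances, and at most $n_{\rm rep}+2$ blocks.

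Thus there are at most $3n_{\rm rep}+3$ ordinary iterations. Adding the final iteration proves (c). ∎

### A.4 Proof of Theorem 2.2

Let $(y_i,\Delta_i)$ be the pair after $i$ passes through the outer loop. Convexity gives $f(x)-f^*\le D\|g(x)\|$ and $f^*\ge\ell_{x_1}(x_2)$. Together with Lemma 2.2(a), these show that $f(y_i)-f^*\le\Delta_i$ for all $i$. By construction, $\Delta_{i+1}\le\frac45\Delta_i$.

Suppose that $I$ passes are complete after $T$ queries. We may assume that $\Delta_I>0$.

The two initial queries have $D\|g\|\ge\Delta_0$, and the last query of pass $i$ has $D\|g\|\ge\Delta_i$. Lemma 2.2(b) covers all other queries, including those of an unfinished pass. Therefore
$$S_T\le127D^2\sum_{i=0}^I\Delta_i^{-2}\le127\cdot\frac{25}{9}\cdot\frac{D^2}{\Delta_I^2}\le\frac{19^2D^2}{\Delta_I^2}.$$
This is the first bound.

If $f$ is $(L,\nu)$-smooth, then $\Delta_0\le f(x_2)-\ell_{x_1}(x_2)\le M$. Thus $X_i:=(5M/\Delta_i)^p>2$ for every $i$. By Lemma 2.2(c) and $p\ge1/2$,
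$$T\le2+\sum_{i=0}^I(51X_i+4)\le54\sum_{i=0}^IX_i\le\frac{54X_I}{1-\sqrt{4/5}}\le512X_I .$$
Rearranging gives the second bound. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $x^*$ minimize $f$ over $\mathcal K$. For every $x\in\mathcal K$, strong convexity gives
$$\tfrac H2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|g(x)\|^2}{2H}.$$
By induction and Lemma 2.2(a), each restricted set contains $x^*$, and each pair satisfies $f(y_i)-f^*\le\Delta_i$. As before, suppose that $I$ passes are complete and $\Delta_I>0$.

For the call that starts from $\Delta_i$, Lemma 2.2(b) gives the bound $1000/(H\Delta_i)$. The query just before this call has $\|g\|^{-2}\le1/(2H\Delta_i)$. Hence
$$S_T\le\frac{1000.5}{H}\sum_{i=0}^I\frac1{\Delta_i}\le\frac{5003}{H\Delta_I}.$$

If $f$ is $\beta$-smooth, every call has $5M/\Delta=40\kappa$ and $p=1/2$. It therefore uses at most $51\sqrt{40\kappa}+4\le327\sqrt\kappa$ queries. So $I\ge T/(327\sqrt\kappa)-1$. The second bound follows from $\Delta_I\le(4/5)^I\|g_1\|^2/(2H)$. ∎

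### B.2 Proof of Theorem 3.2

Let $S=\sum_t\gamma_t^{-2}$. Take $s_t=\gamma_t/2$ for $t\le T$, and $s_{T+1}=\gamma_T/2$. Put $W=\sum_js_j^{-2}\le8S$ and $R=1/(H\sqrt W)$.

Then $HR\le s_1$, so $s_t+HR\le\gamma_t$. Also,
$$\sigma-\tfrac12HR^2=\frac1{2HW}\ge\frac1{16HS}.$$
Lemma 2.1 with a sufficiently small $\mu$ gives the theorem. ∎
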